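# Overlaying and Perturbing Classifiers: The Exact Minimax Constant for Optimal Scoring

Claude

*Autonomous unpublished manuscript*

**Abstract** A scoring function can be judged by the sup-norm distance between its ROC curve and the optimal one. When the level sets of the regression function belong to a known Vapnik–Chervonenkis (VC) class, the RankOver algorithm of Clémençon and Vayatis comes with a bound of order $n^{-1/3}$ on this distance, provided that the optimal curve is smooth. We determine the best attainable accuracy, including its constant. It is $(C^*+o(1))(\log n/n)^{2/3}$, where $C^*$ is an explicit function of the optimal curve and of the proportion of positive labels. The upper bound holds for every VC class, needs no knowledge of $C^*$, and allows unbounded likelihood ratios. The lower bound already holds for unions of two intervals. The optimal procedure locates the regression function in short intervals, overlays classifiers by least squares within each of them, and then perturbs the score by a small multiplicative noise.

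**Keywords** Bipartite ranking · ROC curve · Sup-norm · Exact minimax constant · VC class · Level sets

**Mathematics Subject Classification** Primary 62G20 · Secondary 62C20 · 68Q32

## 1 Introduction

Data with binary labels are often used to order instances, the cut-off being chosen only later. This is the bipartite ranking problem. The quality of an ordering at all cut-offs is recorded by its *Receiver Operating Characteristic* (ROC) curve, and the regression function $\eta$ yields a curve $\mathrm{ROC}^*$ that dominates all others. Much of the theory concerns the area under the curve [4]. A small loss of area can hide a large loss at one false positive rate, which motivates the use of the supremum norm.

Clémençon and Vayatis [8, Theorem 8] obtained the bound $c\,n^{-1/3}$ in that norm from $n$ observations. They assume that $\mathrm{ROC}^*$ is smooth and that the level sets of $\eta$ belong to a class with Rademacher average $O(n^{-1/2})$, their example being a VC class. They leave open what the optimal rate is, and whether the likelihood ratio has to be bounded.

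We answer both questions for VC classes, and we also identify the constant. Let $f$ be the density of $\eta(X)$ and $p$ the proportion of positive labels. Under a decay condition on $f$ and a mild richness condition on the class, the smallest distance that can be guaranteed with probability $1-\delta$ is

$$
(C^*+o(1))\left(\frac{\log(n/\delta^3)}{n}\right)^{2/3},\qquad C^*=\frac1{2p}\left(\operatorname*{ess\,sup}_{0<t<1}\frac{t^2f(t)}{1-t}\right)^{1/3}.
$$

The VC dimension does not enter the leading term. To our knowledge, no exact minimax constant was previously available for ROC optimization. Our condition on $f$ is weaker than the regularity required in [8]. The VC assumption is stronger than a Rademacher bound, and we show that such a bound alone cannot give any rate faster than $n^{-1/2}$.

Section 2 sets up the model and gives two elementary inequalities. Section 3 describes the algorithm and its relation to earlier work. The matching upper and lower bounds are stated in Sect. 4. Section 5 studies the first step of the algorithm, which also covers larger classes. All proofs are in the Appendix.

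## 2 The Scoring Problem in Supremum Norm

### 2.1 Notations and Setup

Let $(X,Y)$ have distribution $P$ on $\mathcal X\times\{-1,+1\}$, where $\mathcal X$ is a subset of a Euclidean space. As in [8], the law $\mu$ of $X$ is absolutely continuous. We write

$$
Z=\mathbb I\{Y=+1\},\qquad \eta(X)=\mathbb E(Z\mid X),\qquad p=\mathbb EZ,\qquad R_t=\{\eta>t\}.
$$

The laws of $X$ given $Y=+1$ and given $Y=-1$ are $G$ and $H$. Integrals are abbreviated as $Pg$, $Gg$, $Hg$, and $P_m$ is the empirical measure of $m$ independent observations. Suprema and minimizers are subject to the usual measurability conventions.

*ROC curves* The ROC curve of $s:\mathcal X\to\mathbb R$ consists of the points $(H\phi,G\phi)$, where

$$
\phi=\mathbb I\{s>z\}+\lambda\mathbb I\{s=z\},\qquad z\in[-\infty,\infty],\ \lambda\in[0,1]. \tag{1}
$$

Ties thus give line segments. We put $\mathrm{ROC}^*=\mathrm{ROC}(\eta,\cdot)$ and $d_\infty(s)=\|\mathrm{ROC}^*-\mathrm{ROC}(s,\cdot)\|_\infty$.

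**Definition 1** (Model and minimax accuracy) Let $f$ be a density on $[0,1]$ and let $\mathcal R$ be a class of sets containing $\emptyset$ and $\mathcal X$. The model $\mathcal P(f,\mathcal R)$ consists of all $P$ such that $\eta(X)$ has density $f$ and each $R_t$ coincides $\mu$-almost everywhere with a member of $\mathcal R$. We denote by $\mathcal M_n(f,\mathcal R,\delta)$ the infimum of the numbers $r$ for which some possibly randomized rule $\hat s$, based on $n$ observations, satisfies

$$
\sup_{P\in\mathcal P(f,\mathcal R)}\mathbb P\{d_\infty(\hat s)>r\}\le\delta .
$$

All members of $\mathcal P(f,\mathcal R)$ share the same $p$ and the same optimal curve.

**Definition 2** (The constant) We set

$$
\Gamma=\operatorname*{ess\,sup}_{0<t<1}\frac{t^2f(t)}{1-t}\in(0,\infty],\qquad C^*=\frac{\Gamma^{1/3}}{2p}.
$$

Suppose for a moment that $f$ is continuous and positive on an interval and vanishes elsewhere. At $\alpha=H(R_t)$ we have $\mathrm{ROC}^{*\prime}(\alpha)=\frac{(1-p)t}{p(1-t)}$ and $\frac{d\alpha}{dt}=-\frac{(1-t)f(t)}{1-p}$. Substitution gives

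$$
C^*=\frac12\sup_{0<\alpha<1}\left(\frac{\mathrm{ROC}^{*\prime}(\alpha)}{p}+\frac{\mathrm{ROC}^{*\prime}(\alpha)^2}{1-p}\right)^{2/3}\big|\mathrm{ROC}^{*\prime\prime}(\alpha)\big|^{-1/3}.
$$

*Density assumption (D)* There are $B<\infty$ and $\gamma>1$ such that $f(t)\le B(1-t)^\gamma$ on $[0,1]$.

The hypotheses of [8, Theorem 8] imply (D). Indeed, they make $f$ bounded, and they bound the slope of $\mathrm{ROC}^*$, so that $\eta\le t^*$ almost surely for some $t^*<1$. Condition (D) requires neither continuity nor a lower bound. It also holds for two distinct Gaussian populations with a common covariance matrix, whose likelihood ratio is log-normal and hence unbounded.

### 2.2 Excess Risks and Perturbed Thresholds

For a scoring function $s$ and a level $t$, let

$$
\mathcal E(s,t)=\int\big[(\eta-t)_+\mathbb I\{s\le t\}+(t-\eta)_+\mathbb I\{s\ge t\}\big]\,d\mu .
$$

This is the cost-sensitive excess risk at level $t$, with ties counted as errors. The following variant of [8, Proposition 5] converts it to ROC space.

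**Proposition 3** *For every $s\ge0$ and $t_1\in(0,1)$,*

$$
p\,d_\infty(s)\le\sup_{0\le t\le t_1}\frac{\mathcal E(s,t)}{1-t}+\mu(R_{t_1}).
$$

The next inequality explains why a perturbation helps. In its application, $u$ is the value of $\eta-t$ and $v$ is an estimate of it.

**Lemma 4** (Perturbed threshold) *Let $U$ be uniform on $[-1/2,1/2]$ and let $b>0$. For all real $u,v$,*

$$
|u|\,\mathbb P\{u(v-bU)\le0\}\le\frac{(u-v)^2}{2b}+\chi_b(u),\qquad \chi_b(u)=\frac{|u|(b-|u|)_+}{2b}.
$$

*The function $\chi_b$ is $1/2$-Lipschitz and has integral $b^2/6$.*

Equality holds when $v=0$ and $|u|\le b$, that is, when the estimate is flat across a band of levels. The lower bound is built on the same situation.

## 3 Ranking by Overlaying and Perturbing Classifiers

### 3.1 Classification with a Gap

Fix a set $C$ and levels $0\le u<v\le1$, and put $D=(v-u)/4$. Within $C$, we want to accept the points with $\eta>v$ and reject those with $\eta<u$. Either answer is allowed in between. The error of a set $A$ is

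$$
\mathrm{err}(A)=\int_{C\cap A}(u-\eta)_+\,d\mu+\int_{C\setminus A}(\eta-v)_+\,d\mu .
$$

Given $m$ observations, a *gap classifier for* $(C,u,v)$ is a minimizer over $A\in\mathcal R$ of

$$
\Psi(A)=\sup_{R\in\mathcal R}P_m\big[(u+D-Z)\mathbb I_{C\cap(A\setminus R)}\big]+\sup_{R\in\mathcal R}P_m\big[(Z-v+D)\mathbb I_{C\cap(R\setminus A)}\big].
$$

### 3.2 Localization by Overlapping Intervals

The localization procedure of depth $K$ uses $m$ observations. It splits them into disjoint batches of sizes $m_k=\lfloor m/(2(K-k)^2)\rfloor$, for $0\le k<K$. It assigns to each $x$ nested intervals

$$
I_k(x)=[a_k(x),a_k(x)+w_k],\qquad w_k=2^{-k},
$$

starting from $a_0=0$. A *cell* of depth $k$ is a set $C=\{a_k=a\}$. On each cell, batch $k$ is used to compute gap classifiers

$$
A\ \text{ for }\ (C,\ a+w_k/4,\ a+w_k/2),\qquad A'\ \text{ for }\ (C,\ a+w_k/2,\ a+3w_k/4),
$$

and we set

$$
a_{k+1}=a+\frac{w_k}{4}(\mathbb I_A+\mathbb I_{A'})\quad\text{on }C.
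$$

Each interval therefore has three overlapping children of half its length. Points that reach the same interval by different routes belong to the same cell. Since $a_k$ is a multiple of $w_k/2$, there are fewer than $2^{k+1}$ cells of depth $k$.

### 3.3 The RankJitter Algorithm

Let $V\ge1$ be an upper bound on the VC dimension of $\mathcal R$, and put

$$
\ell=\log(n/\delta^3),\qquad h=(\ell/n)^{1/3},\qquad \kappa=(\ell/V)^{1/4}. \tag{2}
$$

> **THE RANKJITTER ALGORITHM**
>
> **Input.** The sample, $\mathcal R$, $V$ and $\delta$. Choose $K$ so that $w=2^{-K}\in[\kappa h,2\kappa h)$. Put $m=\lceil n/\sqrt\kappa\rceil$ and $n'=n-m$.
>
> 1. **Localization.** Run the procedure of Sect. 3.2 to depth $K$ on the first $m$ observations. Let $P_{n'}$ be the empirical measure of the others.
>
> 2. **Overlay.** On each cell $C=\{a_K=a\}$, let $\hat\eta$ minimize $P_{n'}[(Z-\psi)^2\mathbb I_C]$ over the finite sums
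> $$\psi=a+w\sum_j\lambda_j\mathbb I_{A_j},\qquad A_j\in\mathcal R,\quad\lambda_j\ge0,\quad\sum_j\lambda_j=1 .$$
>
> 3. **Perturbation.** With $L=\lceil\log n\rceil$ and $y_j=j/L$, compute
> $$\hat\Gamma=\max_{0\le j<L}\frac{Ly_j^2}{1-y_j}P_{n'}\{y_j\le a_K<y_{j+1}\},\qquad\beta=\min\{w,\ h\hat\Gamma^{-1/3}\}.$$
> Cut $\mathcal X$ into $n+1$ slabs at the first coordinates of $X_1,\dots,X_n$. Let $U(x)$ be constant on each slab, with independent values uniform on $[-1/2,1/2]$.
>
> **Output.** The scoring function
> $$\hat s_n(x)=\frac{\hat\eta(x)}{1+\beta U(x)}.$$

The minimizers exist because $\mathcal R$ has finitely many traces on the sample. In the regime of Sect. 4, the parameters satisfy $K\ge1$ and $m<n$ for large $n$.

*Remark 1* (On the randomization) The values of $U$ are drawn once, during training. The output is an ordinary piecewise constant function of $x$. Our bounds concern its own ROC curve, without averaging over $U$.

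### 3.4 Related Approaches to Scoring

The following lines of work are closest to ours.

- **ROC optimization in sup-norm** The idea of overlaying estimated level sets is that of [8]. An adaptive grid is introduced in [6], and recursive partitions in [7]. For smooth regression functions, minimax rates for ranking are studied in [5], and an active version of the sup-norm problem is solved up to logarithmic factors in [3].
- **All costs at once** Work on omniprediction [11, 20] controls all cost-sensitive excess risks simultaneously at the rate $\sqrt{V/n}$, up to logarithms. It does not assume that the class contains the level sets.
- **A single level** If $f$ is bounded, empirical risk minimization has excess risk $(V/n)^{2/3}$ up to a logarithm [17]. Hanneke, Wang and Xu [12] remove that logarithm by isolating regions of increasing noise and decreasing mass. Our localization step applies this principle to all levels together. Its merged cells recall the branching programs of [15], and $\Psi$ is a min-max of pairwise comparisons in the spirit of [9]. Optimal cube-root bounds for one threshold on the line appear in [18].
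- **Exact constants and minimax regret** Exact sup-norm constants in regression are due to Korostelev [13] and Donoho [10], and our lower bound follows Korostelev's scheme of many independent two-point problems. Randomizing a decision with a probability that is piecewise linear in an estimate is known in treatment choice [16, 19]. Lemma 4 is a version of that device suited to a constraint on squared error.

## 4 Main Results

In this section $\delta=\delta_n\le1/2$ satisfies $\log(1/\delta)=O(\log n)$, and $\mathcal R$ may depend on $n$.

### 4.1 Statistical Properties of the RankJitter Algorithm

**Theorem 5** *Assume that $f$ satisfies* (D) *and that $\mathcal R$ has VC dimension at most $V=V_n=o(\log n)$. For every $c>C^*$ there is $n_0$, depending only on $c$, $f$, $(V_n)$ and $(\delta_n)$, with the following property. For all $n\ge n_0$ and $P\in\mathcal P(f,\mathcal R)$, with probability at least $1-\delta$,*

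$$
\big\|\mathrm{ROC}^*-\mathrm{ROC}(\hat s_n,\cdot)\big\|_\infty\le c\left(\frac{\log(n/\delta^3)}{n}\right)^{2/3}.
$$

*Remark 2* (Adaptivity) The algorithm uses none of $f$, $p$, $B$, $\gamma$ or $\mu$. A single procedure thus attains the constant belonging to each density satisfying (D).

*Remark 3* (Why the class disappears) There are roughly $n^{1/3}$ bands of levels, and the worst of them undergoes a deviation of probability roughly $n^{-1/3}$. After localization, the complexity cost of one band is governed by $V$, with no factor $\log n$. It is therefore negligible against this deviation when $V=o(\log n)$.

### 4.2 Optimality of the Constant

Call $\mathcal R$ *rich for* $f$ if there is a distribution $(\mu,\eta_0)$ such that $\eta_0(X)$ has density $f$ and $\{\eta_0\in S\}\in\mathcal R$ whenever $S$ is a union of two intervals. Let $F$ be the distribution function of $f$. The choice $\eta_0(x)=F^{-1}(x_1)$, with $\mu$ uniform, shows that unions of two intervals of $[0,1]$ form a class that is rich for every $f$. The same holds for unions of two or more boxes in a cube.

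**Theorem 6** *Let $f$ be any density on $[0,1]$, let $\mathcal R$ be rich for $f$, and let $0<c<C^*$. For $n$ large enough, every possibly randomized rule $\hat s$ satisfies*

$$
\sup_{P\in\mathcal P(f,\mathcal R)}\mathbb P\left\{d_\infty(\hat s)>c\left(\frac{\log(n/\delta^3)}{n}\right)^{2/3}\right\}>\delta .
$$

*If $\delta$ is fixed, the left-hand side tends to one. Both statements remain true when the rule knows $f$ and $\mu$.*

The two theorems together give the result announced in the Introduction.

**Corollary 7** (Exact minimax accuracy) *If $f$ satisfies* (D) *and $\mathcal R$ is rich for $f$, with VC dimension $o(\log n)$, then*

$$
\lim_{n\to\infty}\left(\frac{n}{\log(n/\delta^3)}\right)^{2/3}\mathcal M_n(f,\mathcal R,\delta)=C^* .
$$

*Remark 4* (On the density assumption) If $f(t)$ is of order $(1-t)^\gamma$ near $1$ with $\gamma<1$, then $C^*=\infty$, and Theorem 6 shows that the rate itself is unattainable for rich classes. The exponent $1$ in (D) therefore cannot be lowered. Theorem 5 does not cover the boundary case $\gamma=1$, nor densities that are unbounded near $0$.

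## 5 On the Localization Step

### 5.1 Error Bounds

We begin with a single gap classifier. Here $P\in\mathcal P(f,\mathcal R)$ and $\mathcal R$ has VC dimension at most $V$.

**Proposition 8** *Let $\hat A$ be a gap classifier for a fixed triple $(C,u,v)$. Let $q\ge1-u$, $x\ge1$ and $S=\max_{u\le z\le v}P[(Z-z)^2\mathbb I_C]$. With probability at least $1-4e^{-x}$,*

$$
\mathrm{err}(\hat A)\le\frac{cq}{mD}\left\{V\log\left(e+\frac{mD^2S}{q^2V}\right)+x\right\},
$$

*where $c$ is a universal constant.*

The loss due to intervals lying on the wrong side of a level $t$ is

$$
\Lambda_k(t)=\int\big[(t-\eta)_+\mathbb I\{a_k\ge t\}+(\eta-t)_+\mathbb I\{a_k+w_k\le t\}\big]\,d\mu .
$$

**Theorem 9** *Assume* (D). *Let $K\ge1$, $w=2^{-K}$, $\delta\le1/2$ and $d=V+\log(1/(w\delta))$, and suppose that $\nu=mw^3/d\ge1$. Put*

$$
\bar q(t)=1-t+K^4w,\qquad\Delta=w^2\,\frac{\log(e\nu)}{\nu}\le w^2 .
$$

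*There is a constant $M=M(B)$ such that, with probability at least $1-\delta$, we have $\Lambda_K(t)\le M\bar q(t)\Delta$ for all $t\in[0,1]$, and every cell $C=\{a_K=a\}$ satisfies*

$$
\int_C\mathrm{dist}(\eta,[a,a+w])\,d\mu\le2M\bar q(a)\Delta,\qquad\mu(C)\le8M\bar q(a)w .
$$

The factor $\bar q(t)$ offsets the denominator $1-t$ in Proposition 3. This is what allows unbounded likelihood ratios.

### 5.2 Larger Classes

Outside the regime $V=o(\log n)$, localization alone still gives the right order.

**Proposition 10** *Assume* (D), *and let $\delta\le1/2$. Run the localization on all $n$ observations, with $K\ge0$ the largest integer such that $8^K\le n/(V+\log(n/\delta))$, and $K=0$ if there is none. For every $P\in\mathcal P(f,\mathcal R)$, with probability at least $1-\delta$,*

$$
d_\infty(a_K)\le c(B,\gamma)\left(\frac{V+\log(n/\delta)}{n}\right)^{2/3}.
$$

*Conversely, for $4\le V\le n$ there is a class of VC dimension at most $V$, rich for $f$, with $\mathcal M_n(f,\mathcal R,1/8)\ge c'(f)(V/n)^{2/3}$, where $c'(f)>0$.*

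In particular, Theorem 5 fails when $V$ is a large multiple of $\log n$. We finally consider the complexity assumption of [8] in its original form. Write $A_m=\mathbb E\sup_{R\in\mathcal R}|m^{-1}\sum_{i\le m}\epsilon_i\mathbb I_R(X_i)|$, where the $\epsilon_i$ are independent random signs.

**Proposition 11** *Let $f$ be bounded and vanish beyond some $t^*<1$. If $P\in\mathcal P(f,\mathcal R)$ and $A_m=O(m^{-1/2})$, then localization on $n$ observations with $K=\lceil\frac14\log_2n\rceil$ gives, for fixed $\delta$ and with probability at least $1-\delta$,*

$$
d_\infty(a_K)=O\big(n^{-1/2}\log^{5/2}n\big).
$$

*Conversely, for each $n$ there are a class $\mathcal R$ and a law $\mu$, with $\sup_m\sqrt mA_m$ bounded by a universal constant, such that every rule has $d_\infty\ge c'(f)n^{-1/2}$ with probability at least $1/7$ under some $P\in\mathcal P(f,\mathcal R)$ with marginal $\mu$.*

## 6 Conclusion

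For rich VC classes, the minimax accuracy of ROC optimization in sup-norm is asymptotically $C^*(\log n/n)^{2/3}$, and a perturbed overlay of classifiers attains it adaptively. The result is statistical: we do not claim that the optimization problems can be solved efficiently, and the remainder terms in the proof vanish slowly. It remains to find the constant when $V$ is proportional to $\log n$, and to treat classes that only approximate the level sets.

## Appendix: Proof Section

Besides symmetrization, the contraction principle [14, Theorem 4.12] and classical exponential bounds, we use three inequalities. Unless it is fixed by a statement, $c$ denotes a constant that may change from line to line.

First, suppose that $|g|\le b$ and $Pg^2\le\sigma^2$ on a class of functions, and let $W=\sup_g|(P_m-P)g|$. Bousquet's inequality [1] gives, with probability at least $1-e^{-x}$,

$$
W\le2\,\mathbb EW+\sigma\sqrt{2x/m}+3bx/m. \tag{3}
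$$

Next, let $A$ range over a class of VC dimension at most $V$, and let $\xi$ be a fixed square-integrable function of the observation. By [21, Theorems 2.6.4 and 2.14.1],

$$
\mathbb E\sup_A|(P_m-P)\xi\mathbb I_A|\le c\sqrt{VP\xi^2/m}. \tag{4}
$$

If $|\xi|\le1$ and $\Xi\ge V\log(e+P\xi^2/\sigma^2)$, then [2, Corollary 5.1], with envelope $|\xi|$, gives

$$
\mathbb E\sup_{A:\,P\xi^2\mathbb I_A\le\sigma^2}|(P_m-P)\xi\mathbb I_A|\le c\big(\sigma\sqrt{\Xi/m}+\Xi/m\big). \tag{5}
$$

The constants in (4) and (5) are universal. We also note that, for $z\in[0,1]$,

$$
\mathbb E[(Z-z)^2\mid X]=z(1-z)+(\eta-z)(1-2z)\le z(1-z)+|\eta-z|. \tag{6}
$$

*Proof of Proposition 3* Take $\phi$ as in (1), with $z\ge0$, and an optimal test $\phi^*$ with $H\phi^*=H\phi$. For every $t$,

$$
p(1-t)(G\phi^*-G\phi)=\int(\eta-t)(\phi^*-\phi)\,d\mu\le\int\big[(\eta-t)_+(1-\phi)+(t-\eta)_+\phi\big]\,d\mu .
$$

If $z\le t_1$, choose $t=z$. The last integral is then at most $\mathcal E(s,z)$. If $z>t_1$, choose $t=t_1$. Since $\phi\le\mathbb I\{s\ge t_1\}$, the integral is at most $(1-t_1)\mu(R_{t_1})+\mathcal E(s,t_1)$. □

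*Proof of Lemma 4* By symmetry we may take $u>0$. The probability is at most $(1/2-v/b)_+$, and

$$
u\left(\frac12-\frac vb\right)=\frac{(u-v)^2-v^2+u(b-u)}{2b}.
$$

This proves the inequality. The properties of $\chi_b$ follow by direct calculation. □

*Proof of Theorem 5* We use Theorem 9, which is proved independently below. Fix $\varepsilon\in(0,1/2)$ and $\theta\in(2/(1+\gamma),1)$. Put $t_1=1-h^\theta$, so that $\mu(R_{t_1})=o(h^2)$ by (D). For $t\in[0,t_1]$ write $q=1-t$. All asymptotic estimates are uniform in such $t$ and in $P$. We have $\kappa\to\infty$, $\kappa\le\ell^{1/4}$, $n'\sim n$, and $w(\log n)^j=o(q)$ for every fixed $j$.

**Step 1: reduction to neighboring cells.** Apply Theorem 9 with $\delta/2$. For large $n$ we have $d\le2\ell$ and $\nu\ge\kappa^{5/2}/2$. Hence $\Delta=O(h^2\kappa^{-1/2}\log\kappa)=o(h^2)$. From now on we condition on the first $m$ observations and assume the conclusions of that theorem.

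Let $\tilde\eta(x)$ be the point of $I_K(x)$ closest to $\eta(x)$. For $t\in[iw,(i+1)w)$, let $N=N(t)$ be the union of the cells whose interval meets $[(i-1)w,(i+2)w]$. There are at most nine such cells, and their intervals lie in $[t-3w,t+3w]$. Therefore

$$
\Lambda_K(t)=o(qh^2),\qquad J:=\int_N|\eta-\tilde\eta|\,d\mu=o(qh^2),\qquad\mu(N)=O(qw). \tag{7}
$$

Outside $N$, the interval $I_K(x)$ is at distance more than $w$ from $t$. Since $|\hat s_n-\hat\eta|\le\beta\le w$, the score lies strictly on the same side of $t$ as that interval. Inside $N$, we use that the integrand of $\mathcal E$ is $1$-Lipschitz in $\eta$. It follows that

$$
\mathcal E(\hat s_n,t)\le\tilde{\mathcal E}(t)+\Lambda_K(t)+J=\tilde{\mathcal E}(t)+o(qh^2), \tag{8}
$$

where

$$
\tilde{\mathcal E}(t)=\int_N\big[(\tilde\eta-t)_+\mathbb I\{\hat s_n\le t\}+(t-\tilde\eta)_+\mathbb I\{\hat s_n\ge t\}\big]\,d\mu .
$$

**Step 2: a sharp bound for least squares.** We show that, with probability $1-o(\delta)$,

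$$
\int_{N(t)}(\hat\eta-\tilde\eta)^2\,d\mu\le\tfrac23(t+\varepsilon^2)\,qh^3\qquad\text{for all }t\in[0,t_1]. \tag{9}
$$

Since $w=o(q)$, it suffices to prove at each grid point $t=iw\le t_1$ the bound $r^2:=\frac23(t+\varepsilon^2/2)qh^3$.

Let $\mathcal F$ be the uniform closure of the set of functions that have, on each cell, the form allowed in the Overlay step. It is convex. Up to a null set it contains $\tilde\eta$, because $\tilde\eta=a+\int_a^{a+w}\mathbb I_{R_y}\,dy$ on $\{a_K=a\}$. Define

$$
k_g=(Z-\tilde\eta-g)g,\qquad W=\sup_g|(P_{n'}-P)k_g|,
$$

where $g$ ranges over the functions $(\psi-\tilde\eta)\mathbb I_N$ with $\psi\in\mathcal F$ and $Pg^2\le r^2$. We have $|k_g|\le w$. The projection property of $\tilde\eta$ gives $(\eta-\tilde\eta)g\le0$, so $Pk_g\le-Pg^2$.

Put $\hat g=(\hat\eta-\tilde\eta)\mathbb I_N$. First-order optimality in each cell gives $P_{n'}[(Z-\tilde\eta)\hat g]\ge P_{n'}\hat g^2$. If $P\hat g^2>r^2$, choose $\lambda\in(0,1)$ such that $g=\lambda\hat g$ has $Pg^2=r^2$. Then $P_{n'}k_g\ge0$, and hence $W\ge r^2$. It thus suffices to show that $W<r^2$.

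On $[-w,w]$, the map $y\mapsto(Z-\tilde\eta-y)y$ vanishes at zero and has Lipschitz constant at most $\zeta=|Z-\tilde\eta|+2w$. Symmetrization and contraction give

$$
\mathbb EW\le c\,\mathbb E\sup_g\Big|\frac1{n'}\sum_i\epsilon_i\zeta_ig(X_i)\Big| .
$$

On each of the at most nine cells $C$, the function $g/w$ is a difference of two members of the closed convex hull of the indicators of $\mathcal R$. We may therefore apply (4) with $\xi=\epsilon\zeta\mathbb I_C$, regarding the sign as part of the observation. By (6) and (7), $P[\zeta^2\mathbb I_N]=O(q\mu(N)+J)=O(q^2w)$. Thus

$$
\mathbb EW=O\big(q\sqrt{Vw^3/n}\big)=O(qh^3\kappa^{-1/2})=o(r^2).
$$

Using (6) with $z=\psi(X)$, we also get

$$
Pk_g^2\le r^2(tq+4w)+w^2J=r^2q\,(t+o(1)),
$$

because $w^2/h=o(q)$. Now apply (3) with $x=\ell/3$. Its last term is $O(wh^3)=o(r^2)$. With probability at least $1-\delta n^{-1/3}$,

$$
W\le o(r^2)+r\sqrt{\tfrac23q(t+o(1))h^3}\le r^2\big\{(1+\varepsilon^2/2)^{-1/2}+o(1)\big\}<r^2 .
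$$

There are at most $1/w=o(n^{1/3})$ grid points, so (9) follows.

**Step 3: the size of the perturbation.** For every $y\in[0,1]$, the definition of $\Lambda_K$ gives

$$
\mu\{a_K\ge y\}\le\mu\{\eta\ge y-w\}+\frac{\Lambda_K(y)}w,\qquad\mu\{a_K<y\}\le\mu\{\eta<y+2w\}+\frac{\Lambda_K(y+w)}w .
$$

Here $\Lambda_K=O(w^2)$ on $[0,1]$, and $\Lambda_K$ vanishes beyond $1$. The distribution functions of $a_K(X)$ and $\eta(X)$ therefore differ by $O(w)$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the same is true of the empirical distribution function of $a_K$, with probability $1-o(\delta)$. On that event,

$$
\hat\Gamma=\max_j\frac{Ly_j^2}{1-y_j}\int_{y_j}^{y_{j+1}}f(y)\,dy+O(L^2w).
$$

The maximum is at most $\Gamma$, since $y^2/(1-y)$ is increasing. Its lower limit is at least $\Gamma$ by Lebesgue's differentiation theorem. Consequently

$$
\beta=(1+o(1))\,h\Gamma^{-1/3}. \tag{10}
$$

Finally, before conditioning, the masses of the slabs are uniform spacings. They are all at most $2h^3$, except with probability at most $(n+1)e^{-2\ell}=o(\delta)$. We now condition on the whole sample and assume this bound, (9) and (10). Only $U$ remains random.

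**Step 4: levels $t\in[\varepsilon,t_1]$.** The sign of $\hat s_n-t$ is that of $\hat\eta-t-t\beta U$. Apply Lemma 4 with $u=\tilde\eta-t$, $v=\hat\eta-t$ and $b=t\beta$:

$$
\mathbb E_U\tilde{\mathcal E}(t)\le\frac1{2t\beta}\int_N(\hat\eta-\tilde\eta)^2\,d\mu+\int\chi_b(y-t)f(y)\,dy+\frac J2 .
$$

For almost every $y$ with $|y-t|\le b$, we have $f(y)\le\Gamma(1-y)/y^2=(1+o(1))\Gamma q/t^2$. By (9) and (10),

$$
\mathbb E_U\tilde{\mathcal E}(t)\le q\left\{\frac{(1+\varepsilon)h^3}{3\beta}+\frac{\Gamma\beta^2}6+o(h^2)\right\}\le(1+\varepsilon+o(1))\frac{\Gamma^{1/3}}2\,qh^2. \tag{11}
$$

To remove the expectation, divide $[\varepsilon,t_1]$ into at most $2n$ intervals of length at most $1/n$, on each of which $N$ is constant. For such an interval, with endpoints $t'\le t''$, let

$$
\Sigma=\int_N\big[(\tilde\eta-t'')_+\mathbb I\{\hat s_n\le t''\}+(t'-\tilde\eta)_+\mathbb I\{\hat s_n\ge t'\}\big]\,d\mu .
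$$

For $t$ in the interval, $\tilde{\mathcal E}(t)\le\Sigma+\mu(N)/n=\Sigma+o(qh^2)$. The probabilities $\mathbb P_U\{\hat s_n(x)\le t\}$ and $\mathbb P_U\{\hat s_n(x)\ge t\}$ are Lipschitz in $t\ge\varepsilon$ with constant $1/(\varepsilon^2\beta)$. Hence

$$
\mathbb E_U\Sigma\le\mathbb E_U\tilde{\mathcal E}(t)+O\big(w\mu(N)/(n\beta)\big)=\mathbb E_U\tilde{\mathcal E}(t)+o(qh^2).
$$

The contributions of the slabs to $\Sigma$ are independent, and that of a slab $S$ lies in $[0,3w\mu(S\cap N)]$. The squared ranges sum to at most $18w^2h^3\mu(N)=O(qw^3h^3)$. By Hoeffding's inequality, with probability at least $1-e^{-2\ell}$,

$$
\Sigma-\mathbb E_U\Sigma\le c\sqrt{\ell qw^3h^3}=o(qh^2).
$$

Since $2ne^{-2\ell}=o(\delta)$, the final bound in (11) holds for $\tilde{\mathcal E}(t)$ itself, simultaneously on $[\varepsilon,t_1]$, with probability $1-o(\delta)$.

**Step 5: levels $t<\varepsilon$.** Put $b=\varepsilon^{1/3}\beta\ge t\beta$. At any point contributing to $\tilde{\mathcal E}(t)$, we have $|\tilde\eta-t|\le|\hat\eta-\tilde\eta|+b/2$. Distinguishing whether or not $|\tilde\eta-t|\le b$, we obtain

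$$
|\tilde\eta-t|\le(2b-|\tilde\eta-t|)_++4(\hat\eta-\tilde\eta)^2/b .
$$

Integration and (9) give

$$
\tilde{\mathcal E}(t)\le4Bb^2+J+\frac{16\varepsilon h^3}{3b}\le\big(c_f\,\varepsilon^{2/3}+o(1)\big)h^2,
$$

where $c_f$ depends only on $f$. Here $q\ge1/2$, so for small $\varepsilon$ this is below the bound in (11).

The total failure probability is at most $\delta/2+o(\delta)$. Outside it, (8) and Proposition 3 yield $d_\infty(\hat s_n)\le(1+\varepsilon+o(1))C^*h^2$. Taking $\varepsilon$ small completes the proof. □

*Proof of Theorem 6* **Step 1: the alternatives.** Consider the image of Lebesgue measure under $t\mapsto(t,f(t))$. Since $c<C^*$, its support contains a point $(t_0,f_0)$, with $0<t_0<1$ and $f_0>0$, such that for some $\theta\in(0,1)$,

$$
c<c_0:=\frac{\theta^2}{2p}\left(\frac{t_0^2f_0}{1-t_0}\right)^{1/3}.
$$

Put $\sigma^2=t_0(1-t_0)$ and $b=\theta(\sigma^2/f_0)^{1/3}h$. Fix a small $\varepsilon>0$. The constants in $O(\cdot)$ below depend only on $t_0$ and $f_0$.

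Divide the line into consecutive blocks of length $2b$. Call a block $Q$ *regular* if

$$
Q\subset[t_0-2\varepsilon,t_0+2\varepsilon]\qquad\text{and}\qquad\int_Q|f-f_0|\le4\varepsilon b .
$$

The set $\{t:|t-t_0|<\varepsilon,\ |f(t)-f_0|<\varepsilon\}$ has positive measure. Each Lebesgue point of $f$ in this set lies in a regular block once $b$ is small. By Fatou's lemma, for all small $b$ there are at least $c_\varepsilon/b$ regular blocks $Q_j=(z_j-b,z_j+b]$, where $c_\varepsilon>0$.

Let $F_j$ be the distribution function of $f$ conditioned on $Q_j$, and put $T_j=F_j^{-1}\circ(1-F_j)$. This map is nonincreasing and preserves the conditional law. The mass to the left of $T_j(y)$ in $Q_j$ equals the mass to the right of $y$, so regularity gives

$$
T_j(y)-z_j=-(y-z_j)+O(\varepsilon b). \tag{12}
$$

Take $(\mu,\eta_0)$ from the definition of richness. For a binary vector $\omega$, let $\eta_\omega=T_j(\eta_0)$ where $\eta_0\in Q_j$ and $\omega_j=1$, and let $\eta_\omega=\eta_0$ elsewhere. Then $\eta_\omega(X)$ has density $f$. Up to a null set, each level set of $\eta_\omega$ is the preimage under $\eta_0$ of the union of a half-line and an interval. Thus $(\mu,\eta_\omega)\in\mathcal P(f,\mathcal R)$.

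**Step 2: an accurate score reveals $\omega$.** Given $\hat s$, choose $\phi_j$ of the form (1) with $\int\phi_j\,d\mu=1-F(z_j)$. This choice does not involve $\omega$. Define

$$
E_j=\int\big[(\eta_\omega-z_j)_+-(\eta_\omega-z_j)\phi_j\big]\,d\mu .
$$

The integrand is nonnegative and $1$-Lipschitz in $\eta_\omega$. Let $E_j^0$ and $E_j^1$ be its integrals over $\{\eta_0\in Q_j\}$ when $\omega_j=0$ and $\omega_j=1$. By (12) and regularity,

$$
E_j^0+E_j^1\ge\int_{Q_j}\big(|y-z_j|-O(\varepsilon b)\big)f(y)\,dy\ge2E_*,\qquad E_*=(1-O(\varepsilon))\frac{f_0b^2}2. \tag{13}
$$

Let $\hat\omega_j$ be an index $i$ minimizing $E_j^i$. If $\hat\omega_j\ne\omega_j$, then $E_j\ge E_*$.

Put $\alpha_j=H\{\eta_\omega>z_j\}$. Since $\phi_j$ and $\{\eta_\omega>z_j\}$ have the same $\mu$-mass,

$$
H\phi_j=\alpha_j+\frac{E_j}{1-p},\qquad G\phi_j=\mathrm{ROC}^*(\alpha_j)-\frac{E_j}p. \tag{14}
$$

The set $\{z_j-b<\eta_\omega\le z_j\}$ has $H$-mass of order $b$, which exceeds $E_*/(1-p)$ for large $n$. On $[\alpha_j,\alpha_j+E_*/(1-p)]$, the slope of $\mathrm{ROC}^*$ is therefore at least $\frac{(1-p)(z_j-b)}{p(1-z_j+b)}$. Hence $E_j\ge E_*$ implies

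$$
d_\infty(\hat s)\ge\frac{E_*}p\left(1+\frac{z_j-b}{1-z_j+b}\right)=\frac{E_*}{p(1-z_j+b)}\ge(1-O(\varepsilon))c_0h^2>ch^2
$$

for small $\varepsilon$. It remains to bound $\mathbb P\{\hat\omega\ne\omega\}$ from below when $\omega$ is uniform.

**Step 3: some block is misread.** Condition on $X_1,\dots,X_n$. Let $p_0$ and $p_1$ be the two possible laws of the labels in block $j$, and let $\pi_j=\frac12\sum\min(p_0,p_1)$ be their Bayes testing error. Put $\rho_j=\sum\sqrt{p_0p_1}$, and let $\bar{\mathbb E}$ denote expectation under the product law $\sqrt{p_0p_1}/\rho_j$. Jensen's inequality gives

$$
\pi_j=\frac{\rho_j}2\,\bar{\mathbb E}\,e^{-|\log(p_1/p_0)|/2}\ge\frac{\rho_j}2\exp\Big(-\frac12\bar{\mathbb E}|\log(p_1/p_0)|\Big).
$$

Consider one label, with possible means $y_0,y_1$ and logits $\vartheta_0,\vartheta_1$. Let $\bar\vartheta$ be the midpoint of the logits and $\varphi(\vartheta)=\log(1+e^\vartheta)$. This label contributes

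$$
\frac{\varphi(\vartheta_0)+\varphi(\vartheta_1)}2-\varphi(\bar\vartheta)=(1+O(\varepsilon))\frac{(y_1-y_0)^2}{8\sigma^2}
$$

to $-\log\rho_j$. Under $\bar{\mathbb E}$ it has logit $\bar\vartheta$. Its log-likelihood ratio then has variance $O((y_1-y_0)^2)$ and mean

$$
(\vartheta_1-\vartheta_0)\varphi'(\bar\vartheta)-\varphi(\vartheta_1)+\varphi(\vartheta_0)=O(|y_1-y_0|^3).
$$

Let $\Sigma_j$ be the sum of $(y_1-y_0)^2$ over the observations in block $j$. We have shown that

$$
\pi_j\ge\frac12\exp\Big(-(1+O(\varepsilon))\frac{\Sigma_j}{8\sigma^2}-O\big(b\Sigma_j+\sqrt{\Sigma_j}\big)\Big).
$$

By (12) and regularity,

$$
\mathbb E\Sigma_j=(1+O(\varepsilon))\tfrac83nf_0b^3=(1+O(\varepsilon))\tfrac83\theta^3\sigma^2\ell,\qquad\operatorname{Var}\Sigma_j\le4b^2\,\mathbb E\Sigma_j .
$$

There are $O(1/b)$ blocks. By Chebyshev's inequality, $\Sigma_j\le(1+\varepsilon)\mathbb E\Sigma_j$ for all $j$ with probability $1-o(1)$. Since $\theta^3<\theta$, on that event $\pi_j\ge e^{-\theta\ell/3}$ for small $\varepsilon$ and large $n$. Consequently

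$$
\sum_j\pi_j\ge\frac{c_\varepsilon}b\,e^{-\theta\ell/3}=\delta u_n,\qquad u_n=c'_\varepsilon\,\ell^{-1/3}e^{(1-\theta)\ell/3}\longrightarrow\infty .
$$

Given the design, the blocks are independent, so no rule recovers $\omega$ with conditional probability above $\prod_j(1-\pi_j)$. Therefore

$$
\mathbb P\{\hat\omega\ne\omega\}\ge(1-o(1))(1-e^{-\delta u_n}).
$$

This exceeds $\delta$ for large $n$, and tends to one when $\delta$ is fixed. □

*Proof of Proposition 8* Consider the functions

$$
\begin{aligned}
\xi_1&=(u+D-Z)\mathbb I_{C\cap R_{u+2D}},&\qquad\xi_2&=(Z-v+D)\mathbb I_{C\setminus R_{u+2D}},\\
\xi_3&=(Z-u-D)\mathbb I_{C\setminus R_u},&\xi_4&=(v-D-Z)\mathbb I_{C\cap R_v}.
\end{aligned}
$$

Each has the form $\pm(Z-z)$ on a set where its conditional mean is $-|\eta-z|\le-D$. By (6), each satisfies $\mathbb E(\xi^2\mid X)\le-\rho\,\mathbb E(\xi\mid X)$ with $\rho=2q/D\ge1$. Let $A$ range over $\mathcal R$ for $\xi_2,\xi_3$, and over the complements of its members for $\xi_1,\xi_4$. Put

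$$
\lambda(A)=-P\xi\mathbb I_A,\qquad\Xi=V\log\Big(e+\frac{mS}{\rho^2V}\Big),\qquad\tau=\frac{c_1\rho(\Xi+x)}m,
$$

where $c_1\ge1$ is a large universal constant.

For $j\ge1$ and $r=2^j\tau$, apply (5), and then (3) at level $2^jx$, to the sets with $\lambda(A)\le r$. We may take $\sigma^2=\rho r\ge\rho^2V/m$. With probability at least $1-e^{-2^jx}$, the deviation over these sets is at most $cr/\sqrt{c_1}\le r/4$. The failure probabilities sum to at most $e^{-x}$. For each $A$, use the smallest admissible $j$. With probability at least $1-4e^{-x}$, all four functions then satisfy

$$
|(P_m-P)\xi\mathbb I_A|\le\frac{\lambda(A)+\tau}2\qquad\text{for all }A. \tag{15}
$$

Applied to $\xi_1$ and $\xi_2$, this gives $\Psi(\hat A)\le\Psi(R_{u+2D})\le\tau$. Next choose $R=R_u$ and $R=R_v$ in the two suprema defining $\Psi(\hat A)$, and apply (15) to $\xi_3$ and $\xi_4$:

$$
\Psi(\hat A)\ge-P_m\xi_3\mathbb I_{\hat A}-P_m\xi_4\mathbb I_{\hat A^c}\ge\tfrac12\mathrm{err}(\hat A)-\tau .
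$$

Thus $\mathrm{err}(\hat A)\le4\tau$. □

*Proof of Theorem 9* We first check that

$$
\Lambda_{k+1}(t)\le\Lambda_k(t)+\sum_{C}\big(\mathrm{err}(A)+\mathrm{err}(A')\big), \tag{16}
$$

where the sum runs over the at most two cells of depth $k$ whose interval contains $t$ in its interior. A point newly counted in the first term of $\Lambda_{k+1}(t)$ has $a_k<t\le a_{k+1}$. It was accepted by a gap classifier whose lower level satisfies $u\ge a_{k+1}$, so its cost is at most $(u-\eta)_+$. Likewise, a point newly counted in the second term was rejected by a gap classifier whose upper level satisfies $v\le a_{k+1}+w_{k+1}\le t$. This proves (16).

Apply Proposition 8 to every gap classifier, conditionally on the earlier batches, with $q=\bar q(a)$ and $x=\log(16/(w\delta))\le4d$. There are at most $4/w$ classifiers, so all the bounds hold with probability at least $1-\delta$. On that event we prove by induction that $\Lambda_k\le M\bar q\Delta$ on $[0,1]$, for a constant $M\ge\max(B,1)$ chosen below. Clearly $\Lambda_0=0$.

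Suppose that the bound holds up to depth $k$. For $C=\{a_k=a\}$, we have $q=\bar q(a)\ge w_k$ and

$$
J_C:=\int_C\mathrm{dist}(\eta,[a,a+w_k])\,d\mu\le\Lambda_k(a)+\Lambda_k(a+w_k)\le2Mq\Delta . \tag{17}
$$

Since $f\le2Bq$ on $[a-w_k,a+2w_k]$,

$$
\mu(C)\le\mu\{a-w_k\le\eta\le a+2w_k\}+J_C/w_k\le8Mqw_k . \tag{18}
$$

By (6), $S\le(q+w_k)\mu(C)+J_C\le18Mq^2w_k$.

If $k<K$, write $i=K-k$. Then $D=2^iw/16$. Also $m_k\ge m/(4i^2)$, because $m\ge8^K\ge2K^2$. It follows that $m_kD^2S/q^2\le M8^i\nu d$. The map $y\mapsto y\log(e+z/y)$ is increasing and $V\le d$, so

$$
V\log\Big(e+\frac{m_kD^2S}{q^2V}\Big)+x\le c\,d\,i\log(eM)\log(e\nu).
$$

Each gap classifier on $C$ therefore has error at most $c\log(eM)\,q\,i^32^{-i}\Delta$, with $c$ universal. If the interval of $C$ contains $t$, then $q\le\bar q(t)+2^iw$. Summing (16) over the depths $0,\dots,k$ gives

$$
\Lambda_{k+1}(t)\le c\log(eM)\,\Delta\sum_{i=1}^Ki^32^{-i}\big(\bar q(t)+2^iw\big)\le27c\log(eM)\,\bar q(t)\Delta,
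$$

since $\sum_{i\ge1}i^32^{-i}=26$ and $w\sum_{i\le K}i^3\le\bar q(t)$. Choosing $M$ with $27c\log(eM)\le M$ closes the induction. The assertions about the cells are (17) and (18) at depth $K$. □

*Proof of Proposition 10* At most three final intervals contain a given $t$, and

$$
\mathcal E(a_K,t)\le\Lambda_K(t)+\sum_{C:\ t\in[a,a+w]}\big(w\mu(C)+J_C\big). \tag{19}
$$

The upper bound is trivial when $K$ is below any fixed constant, so we may assume $K\ge1$ and $K^4w<1$. The choice of $K$ ensures $\nu\ge1$. By Theorem 9, the right-hand side of (19) is at most $c\bar q(t)w^2$. Apply Proposition 3 with $t_1=1-K^4w$. We have $\bar q(t)\le2(1-t)$ on $[0,t_1]$, and $\mu(R_{t_1})\le B(K^4w)^{1+\gamma}\le cw^2$. Moreover $p\ge1/(2B)$, since $f\le B$. The upper bound follows.

For the converse we use Assouad's argument. Let $\mu$ be uniform on $[0,1]^2$ and $\eta_0(x)=F^{-1}(x_1)$. Select $k$ disjoint horizontal strips, each of mass $\varrho/k$. Let $\mathcal R$ consist of the sets whose trace on each strip is given by a union of two intervals in $x_1$, and whose trace on the remainder is given by a half-line in $x_1$.

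Fix $(t_0,f_0)$ and a small $\varepsilon$ as in the proof of Theorem 6. For any sufficiently small $b$, take one regular block $Q_j$ of half-length $b$, and apply $T_j$ or not, independently and with equal probabilities, in each strip. All the resulting distributions belong to $\mathcal P(f,\mathcal R)$. Decode each strip from $\phi_j$ as in Step 2 of that proof. By (13), each wrongly decoded strip contributes at least $\varrho E_*/k$ to $E_j$. By (14), $d_\infty(\hat s)\ge E_j/p$.

Changing one strip changes the law of the sample by a Kullback–Leibler divergence $O(n\varrho b^3/k)$. When $n\varrho b^3/k$ is below a small constant, Pinsker's inequality shows that each strip is wrongly decoded with probability at least $1/4$. At least $k/8$ strips are then wrong with probability at least $1/7$. Thus, for one of these distributions,

$$
\mathbb P\{d_\infty(\hat s)\ge c(f)\varrho b^2\}\ge1/7. \tag{20}
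$$

Take $\varrho=1$, $k=\lfloor V/4\rfloor$, and $b$ a small multiple of $(k/n)^{1/3}$. The class is rich for $f$ and has VC dimension $4k\le V$. □

*Proof of Proposition 11* Let $x=\log(16/(w\delta))$. By symmetrization, contraction and McDiarmid's inequality, (15) holds at depth $k$ with $\tau=O(\sqrt{x/m_k})=O(K\sqrt{x/n})$, with the same probability as before. Every gap classifier then has error at most $4\tau$, and (16) gives $\sup_t\Lambda_K(t)=O(K^2\sqrt{x/n})$. The first inequalities in (17) and (18), together with (19), yield

$$
\sup_t\mathcal E(a_K,t)=O\big(w^2+K^2\sqrt{x/n}\big).
$$

Proposition 3 with $t_1=t^*$ proves the upper bound.

For the converse, use (20) with $k=\lceil\sqrt n\rceil$, $\varrho=1/k$ and $b$ a small constant. Applying (4) separately to the union of the strips and to its complement gives $A_m\le c\sqrt{4k\varrho/m}+c/\sqrt m=3c/\sqrt m$ for all $m$. □
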